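# An Output-Polynomial Time Approximation Scheme for the Entire Nondominated Set of Multi-Objective Integer Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies all nondominated vectors, supported or not, of the multi-objective integer minimum cost flow problem with a fixed number of objectives and binary-encoded capacities. It derives a fully polynomial randomized approximation scheme for the nondominated set. In output-polynomial time, the error can be reduced, for all weighted sums at once, to an $\varepsilon$-fraction of the amount by which the approximated vector misses weighted-sum optimality. Moreover, for polynomially bounded costs, we compute an exact description of the nondominated set in randomized polynomial time, although the set may be exponentially large. It can then be counted in polynomial time and enumerated with polynomial delay.

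## 1 Introduction

Minimum cost flows model the shipment of goods through a capacitated network and include the shortest path, assignment and transportation problems [2]. With one objective, integrality comes for free. With several objectives, one asks for the *efficient* flows, which cannot be improved in one objective without worsening another, and for their images, the *nondominated vectors*. Now integrality matters. In the *multi-objective integer minimum cost flow problem* (MOIMCF), surveyed in [12], a nondominated vector may be *unsupported*, that is, optimal for no weighted sum of the objectives.

Könen and Stiglmayr [16] list all supported efficient flows in output-polynomial time for a fixed number $d$ of objectives. Building on [6], they show that this is impossible for the set of all efficient flows unless $\mathbf P=\mathbf{NP}$. They close by suggesting that unsupported solutions be computed only where the supported ones represent the front poorly. This paper gives an algorithm for the unsupported part of the front whose accuracy is measured against the supported part.

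Approximation schemes are known for *continuous* multi-objective and budget-constrained flows [14, 24]. For discrete problems, Papadimitriou and Yannakakis [24] obtain an approximation scheme from a pseudo-polynomial algorithm for the exact version of the problem. They round the costs, which requires polynomially bounded variables. Combined with the exact matching algorithm of [20], this covers integer flows with small capacities. To our knowledge, no fully polynomial scheme was known for integer flows with binary-encoded capacities.

Define the *gap* of an outcome vector for a weighted sum as its weighted cost minus the optimal weighted cost. For every fixed $d$ and arbitrary capacities, this paper proves the following.

1. MOIMCF has a fully polynomial randomized approximation scheme (Theorem 4.4). The result extends to integer programs with small circuits and a tractable exact problem, such as $b$-matching in general graphs (Theorem 4.6).
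2. Every outcome vector can be approximated so that *each* weighted sum changes by at most $\varepsilon$ times its gap (Theorem 4.5). The time is polynomial in the input length, $1/\varepsilon$ and the number of extreme supported vectors, which every such approximation must contain. This guarantee appears to be new even for the assignment problem.
3. If the costs are polynomially bounded, the nondominated set splits into polynomially many intersections of a polytope with an affine lattice, and these can be computed in randomized polynomial time (Theorem 5.4). For such costs, all eight enumeration problems tabulated in [16] can be solved with polynomial delay and space.

Randomness is used only for bipartite exact matching. A deterministic polynomial algorithm for that problem, as announced by Du [10], makes all results on flows deterministic.

The approach has two phases. The first solves polynomially many weighted-sum problems with an added separable quadratic term. The second searches a box of polynomial width around each optimum. The central step is a proximity theorem, which shows that these boxes approximate every integer flow in the objective space.

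Several ingredients are borrowed. Quadratic smoothing is due to Nesterov [21], and exchange arguments for separable convex functions appear in [13]. We use maximum-volume bases as in [4]. Measuring errors relative to the boundary of a convex set is familiar from Macbeath regions [1]. For small costs, the rounding in Lemma 5.1 follows [8, 3], and the membership test in Lemma 5.2 is covered by Lassota and Ligthart [18]. Compact descriptions of entire nondominated sets were obtained by De Loera, Hemmecke and Köppe [9] for a fixed number of *variables*.

**Table 1.** Existence of randomized algorithms for fixed $d$. The crosses assume $\mathbf{NP}\ne\mathbf{RP}$.

| Task | Small capacities | Binary capacities |
|---|---|---|
| Fully polynomial approximation | ✓ [20, 24] | ✓ Theorem 4.4 |
| Output-polynomial approximation relative to all gaps | ✓ Theorem 4.5 | ✓ Theorem 4.5 |
| Exact description and counting, small costs | ✓ [20] | ✓ Theorem 5.4 |
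| Exact output-polynomial enumeration, arbitrary costs | ✗ [6] | ✗ [6] |

Section 2 fixes the notation, and Section 3 relates the problem to exact matching and records the limits of approximation. Section 4 derives the approximation schemes, Section 5 treats small costs, and Section 6 concludes.

## 2 Multi-Objective Integer Network Flows

Let $D=(V,A)$ be a directed graph with $n$ nodes, $m$ arcs and incidence matrix $M$. Loops and parallel arcs are allowed. We are given integer balances $b$, integer bounds $l\le u$ and a cost matrix $C\in\mathbb Z^{d\times m}$ with rows $c^1,\dots,c^d$. The costs may have any sign. Put
$$\bar{\mathcal X}=\{x\in\mathbb R^m: Mx=b,\ l\le x\le u\},\qquad \mathcal X=\bar{\mathcal X}\cap\mathbb Z^m,\qquad \mathcal Y=C\mathcal X .$$
A *flow* is an element of $\mathcal X$, which we assume to be nonempty. The *width* of arc $a$ is $\rho_a=u_a-l_a$. The binary input length is $L$, and $d$ is fixed throughout. With $\Delta=\max(1,\max_{k,a}|c^k_a|)$ and $\Omega=\Delta\sum_a\max(|l_a|,|u_a|)$, we have $\mathcal Y\subseteq[-\Omega,\Omega]^d$.

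A vector $y\in\mathcal Y$ is *nondominated* if no other $y'\in\mathcal Y$ satisfies $y'\le y$ componentwise. These vectors form the set $\mathcal Y_N$. The *upper image* is $\mathcal P=\operatorname{conv}(\mathcal Y)+\mathbb R^d_{\ge0}$, and $N$ denotes its number of vertices. For $\lambda\in\mathbb R^d$, the *gap* of $y$ is
$$\gamma_\lambda(y)=\lambda^\top y-\min_{y'\in\mathcal Y}\lambda^\top y' .$$

**Definition 2.1** ([16]). A vector $y\in\mathcal Y_N$ is

1. *weakly supported* if $\gamma_\lambda(y)=0$ for some nonzero $\lambda\ge0$,
2. *supported* if this holds for some $\lambda$ with all entries positive,
3. *extreme supported* if it is a vertex of $\mathcal P$,
4. *unsupported* if it is not weakly supported.

Flows inherit these names from their images. The supported vectors form the set $\mathcal Y_S$.

**Definition 2.2.** Let $0<\varepsilon\le1$. A set $F\subseteq\mathcal X$ is an *$\varepsilon$-representation* if for every $y\in\mathcal Y_N$ there is an $f\in F$ with
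$$|\lambda^\top(Cf-y)|\le\varepsilon\,\gamma_\lambda(y)\qquad\text{for all }\lambda\ge0 .$$

For nonnegative outcomes, the unit vectors $\lambda=e_k$ already give the usual guarantee $Cf\le(1+\varepsilon)y$. The definition asks for more. The closer $y$ lies to a face of $\mathcal P$, the smaller the permitted error normal to that face.

**Example 2.3.** Let the $i$-th arc have width $2^i$ and costs of order $2^{m-i}$, so that all arcs can contribute equally to the objectives. Rounding the costs to polynomial precision erases them on all but logarithmically many arcs. Rounding a fractional flow instead causes a large error on the first arcs. If, in addition, $d=2$ and $c^2=-c^1$, then every weighted sum is minimized either by all flows or only at one end of the front. Ordinary weighted sums thus do not indicate where to search.

We use three standard facts. A *cycle vector* is the signed incidence vector $g\in\{0,\pm1\}^m$ of a simple cycle in the underlying undirected graph.

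**(F1)** Every $z$ with $Mz=0$ is a sum $\sum_i\mu_ig_i$ of at most $m$ cycle vectors, with $\mu_i>0$ and with $g_{i,a}z_a>0$ whenever $g_{i,a}\neq0$ [2]. Hence $|z_a|=\sum_i\mu_i|g_{i,a}|$. For $0\le\nu_i\le\mu_i$, the point $x+\sum_i\nu_ig_i$ lies componentwise between $x$ and $x+z$.

**(F2)** For every $x\in\bar{\mathcal X}$ there is a flow $f$ with $\lfloor x\rfloor\le f\le\lceil x\rceil$ [2].

**(F3)** In fixed dimension, $q$ rational affine functions have polynomially many sign patterns in $q$. The corresponding *cells* can be listed in polynomial time [11].

## 3 Output-Sensitivity Analysis for $\varepsilon$-Representations

### 3.1 Exact Matching and Small Capacities

The *exact matching problem* [23] asks for a perfect matching with a prescribed number of red edges in a graph with red and blue edges.

**Theorem 3.1** ([20]). *There is a randomized polynomial-time algorithm that finds an exact matching with probability at least $1/2$ whenever one exists.*

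All algorithms below are deterministic apart from calls to this one. Repeating each call polynomially often bounds the probability of any failure by $2^{-L}$, even over exponentially many calls. The word *randomized* is meant in this sense. The following reduction is standard.

**Lemma 3.2.** *Let $r$ be fixed and $W\in\mathbb Z^{r\times m}$. Suppose that all widths and all $|W_{ka}|$ are at most $U$. Then $W\mathcal X$, with one flow for each of its elements, can be determined in randomized time $\operatorname{poly}(L,U)$.*

**Proof.** Subtract $l$ from all flows and replace each arc $a$ by $\rho_a$ parallel unit arcs. The balances become $b'=b-Ml$. Assign a unit arc to its tail if it carries flow and to its head otherwise. The balance constraints then say that node $v$ receives exactly $b'_v+\operatorname{indeg}(v)$ unit arcs.

Form a bipartite graph with the unit arcs on one side and that many copies of each node on the other. Join a unit arc coming from $a$ to the copies of its tail with weight $W_{\cdot a}$, and to the copies of its head with weight $0$. The weights of the perfect matchings are exactly the vectors $W(f-l)$ with $f\in\mathcal X$.

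These vectors lie in $[-mU^2,mU^2]^r$. Reading them as numbers in base $2mU^2+1$ is injective and gives scalar weights of polynomial magnitude. Add a constant to all edge weights to make them positive. Replace an edge of weight $t$ by a path with $2t+1$ edges, and color $t$ of the edges in odd positions red. Finally, apply Theorem 3.1 to each candidate vector. ∎

### 3.2 Limits of Approximation

**Lemma 3.3.**

1. *The image of every $\varepsilon$-representation contains all $N$ extreme supported vectors.*
2. *Unless $\mathbf P=\mathbf{NP}$, no deterministic algorithm finds an $\varepsilon$-representation in time $\operatorname{poly}(L,|\mathcal Y_N|,\log(1/\varepsilon))$, even for $d=2$.*
3. *If a deterministic algorithm finds one in time $\operatorname{poly}(L,N,1/\varepsilon)$ for $d=2$, then bipartite exact matching is in $\mathbf P$.*

**Proof.** (1) A vertex $y$ of $\mathcal P$ is the unique minimizer of some $\lambda\ge0$. Since $\gamma_\lambda(y)=0$, its representative has image $y$.

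(2) For $\varepsilon=1/(2\Omega+1)$, the weights $e_k$ and integrality force $Cf=y$. Removing dominated vectors would give $\mathcal Y_N$ in output-polynomial time, which implies $\mathbf P=\mathbf{NP}$ [6].

(3) Take the assignment problem whose two objectives count the red and the blue edges. All outcomes are nondominated and $N\le2$. For $\varepsilon=1/(n+1)$, a representation attains all of them. ∎

By the first statement, a running time of $\operatorname{poly}(L,N,1/\varepsilon)$ is output-polynomial, even relative to a smallest $\varepsilon$-representation.

## 4 Finding an $\varepsilon$-Representation

We first approximate the outcome set with an additive error. Afterward, reduced costs convert this into an error relative to the gaps.

### 4.1 Regularized Weighted Sums

Let $1\le r\le d$, and let $G\in\mathbb Q^{r\times m}$ satisfy
$$|G_{ka}|\,\rho_a\le1\qquad\text{for all }k,a. \tag{1}$$
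Only differences of flows will matter, so we set the columns of arcs of width zero to $0$. Then $|G_{ka}|\le1$ for all $k,a$. For $w\in\mathbb R^r$, define
$$Q(x)=\frac12\sum_{a:\rho_a>0}\Big(\frac{x_a-l_a}{\rho_a}\Big)^2,\qquad \Psi_w(x)=w^\top Gx+Q(x).$$
Let $x^w$ be the unique minimizer of $\Psi_w$ over $\bar{\mathcal X}$. For rational $w$, it can be computed exactly in polynomial time by convex quadratic programming [17].

Let $1/\delta$ be a positive integer, and put
$$\Gamma=\frac{\delta}{r^2m}\,\mathbb Z^r\cap\Big[-\frac m\delta,\frac m\delta\Big]^r,\qquad R=\frac{m^2}{\delta}+1 .$$
Neither $R$ nor $|\Gamma|=(2r^2m^2/\delta^2+1)^r$ depends on the capacities or the costs.

**Theorem 4.1.** *For every flow $f$ there are a weight $w\in\Gamma$ and a flow $f'$ with*
$$\|f'-x^w\|_\infty\le R\qquad\text{and}\qquad\|G(f'-f)\|_\infty\le3\delta .$$

**Proof.** Call an arc *narrow* if $\rho_a\le m/\delta$, and *wide* otherwise. Let
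$$\bar{\mathcal X}_f=\{x\in\bar{\mathcal X}: x_a=f_a\text{ for all narrow arcs }a\},$$
and let $z^w$ be the minimizer of $\Psi_w$ over $\bar{\mathcal X}_f$.

*Step 1: A weight that nearly reproduces $Gf$.* Let $x^*$ minimize
$$Q(x)+\frac{m}{2\delta^2}\|G(x-f)\|_2^2$$
over $\bar{\mathcal X}_f$. The value at $f$ is at most $m/2$, and $Q\ge0$. Hence $\|G(x^*-f)\|_2\le\delta$. Put $w^*=(m/\delta^2)\,G(x^*-f)$, so that $\|w^*\|_2\le m/\delta$. At $x^*$, the displayed function has the same gradient as $\Psi_{w^*}$. The first-order optimality condition therefore gives $x^*=z^{w^*}$.

*Step 2: Moving to the grid.* Choose $w\in\Gamma$ with $\|w-w^*\|_2\le\delta/(rm)$. On the arcs of positive width, use the coordinates $\xi_a=(x_a-l_a)/\rho_a$, and let $\hat G=(G_{ka}\rho_a)_{k,a}$. By (1), the spectral norm satisfies $\|\hat G\|_2^2\le rm$.

Up to a term independent of $\xi$, the function $\Psi_w$ equals $\frac12\|\xi+\hat G^\top w\|_2^2$. Thus $z^w$ corresponds to the Euclidean projection of $-\hat G^\top w$ onto a convex set that does not depend on $w$. Such a projection does not increase distances, so
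$$\|G(z^w-z^{w^*})\|_2\le\|\hat G\|_2^2\,\|w-w^*\|_2\le\delta .$$

*Step 3: $z^w$ is close to $x^w$.* Decompose $z^w-x^w=\sum_i\mu_ig_i$ by (F1). Suppose that some $g_i$ uses only wide arcs. Then $x^w+\mu_ig_i\in\bar{\mathcal X}$ and $z^w-\mu_ig_i\in\bar{\mathcal X}_f$. Optimality of the two points gives
$$\nabla\Psi_w(z^w)^\top g_i\le0\le\nabla\Psi_w(x^w)^\top g_i .$$
On the other hand, the sign condition in (F1) yields
$$\big(\nabla\Psi_w(z^w)-\nabla\Psi_w(x^w)\big)^\top g_i=\sum_{a:\,g_{i,a}\ne0}\frac{g_{i,a}(z^w_a-x^w_a)}{\rho_a^2}>0,$$
a contradiction. So every $g_i$ uses a narrow arc, and
$$\|z^w-x^w\|_\infty\le\sum_i\mu_i\le\sum_{a\text{ narrow}}|z^w_a-x^w_a|\le \frac{m^2}{\delta}.$$

*Step 4: Rounding.* Round $z^w$ to a flow $f'$ by (F2). Then $\|f'-x^w\|_\infty\le R$. The narrow arcs already carry integer values and do not change. By (1),
$$\|G(f'-z^w)\|_\infty\le\sum_{a\text{ wide}}1/\rho_a\le\delta .$$
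Adding the errors of Steps 1, 2 and 4 completes the proof. ∎

The polytope $\bar{\mathcal X}_f$ depends on the unknown flow $f$, but the points $x^w$ do not. They can therefore be computed in a first phase.

> **Algorithm 1: FindAdditiveNet**
>
> **Data:** a network, a matrix $G$ satisfying (1), and $\delta$
>
> **Result:** a set of flows
>
> 1. Compute $x^w$ for all $w\in\Gamma$.
> 2. Set $W=\lfloor(2mR/\delta)\,G\rfloor$, rounding each entry.
> 3. For each $w\in\Gamma$, apply Lemma 3.2 to $W$ and $\mathcal X_w=\{f\in\mathcal X:\|f-x^w\|_\infty\le R\}$.
> 4. Return all flows found.

**Theorem 4.2.** *Algorithm 1 returns a set $F$ such that every flow $f$ has an $f''\in F$ with $\|G(f''-f)\|_\infty\le4\delta$. It takes randomized time polynomial in its input length and $1/\delta$.*

**Proof.** *Correctness:* Take $w$ and $f'\in\mathcal X_w$ from Theorem 4.1. The algorithm finds an $f''\in\mathcal X_w$ with $Wf''=Wf'$. The entries of $G-\frac{\delta}{2mR}W$ lie in $[0,\frac{\delta}{2mR})$, and $\|f''-f'\|_1\le2mR$. Hence $\|G(f''-f')\|_\infty\le\delta$.

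*Run-time:* Each $\mathcal X_w$ is the flow set of a network with widths at most $2R$, and $|W_{ka}|\le2mR/\delta$. These bounds and $|\Gamma|$ are polynomial in $m/\delta$. ∎

### 4.2 Errors Relative to the Gaps

Let $\lambda^1,\dots,\lambda^t\in\mathbb Z^d\setminus\{0\}$ be given, where $t$ need not be fixed. Each function $\gamma_j=\gamma_{\lambda^j}$ is affine and is determined by one minimum cost flow computation. On $\mathcal Y$, these functions take integer values in $[0,2^p]$, with $p$ polynomial in the input length.

For $y\in\mathcal Y$, let $\beta_j(y)$ be the smallest element of $\{\frac12,1,2,\dots,2^p\}$ that is at least $\gamma_j(y)$. The vector $\beta(y)$ is determined by the signs of the functions $\gamma_j-2^i$ at $y\in\mathbb R^d$. By (F3), we can compute a polynomially long list $\mathcal B$ that contains $\beta(y)$ for every $y\in\mathcal Y$.

Let $\bar c^{\,j}$ be the reduced costs of $(\lambda^j)^\top C$ with respect to optimal node potentials. By complementary slackness [2], every $x\in\bar{\mathcal X}$ satisfies
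$$\gamma_j(Cx)=\sum_{a:\,\bar c^{\,j}_a>0}\bar c^{\,j}_a\,(x_a-l_a)+\sum_{a:\,\bar c^{\,j}_a<0}|\bar c^{\,j}_a|\,(u_a-x_a). \tag{2}$$

> **Algorithm 2: FindRepresentation**
>
> **Data:** $(D,l,u,b,C)$, weights $\lambda^1,\dots,\lambda^t$, and $\varepsilon$
>
> **Result:** a set of flows
>
> For each $\beta\in\mathcal B$:
>
> 1. Among the vectors $\lambda^j/\beta_j$, choose a basis of their span that has maximum volume. Let $J$ be its index set.
> 2. For all $j\in J$ and all arcs $a$, add to the original network the bound $x_a\le l_a+\lfloor\beta_j/\bar c^{\,j}_a\rfloor$ if $\bar c^{\,j}_a>0$, and the bound $x_a\ge u_a-\lfloor\beta_j/|\bar c^{\,j}_a|\rfloor$ if $\bar c^{\,j}_a<0$.
> 3. If the resulting network is feasible, run Algorithm 1 on it with the rows $\bar c^{\,j}/\beta_j$, $j\in J$, and $\delta=1/\lceil8d/\varepsilon\rceil$.
>
> Return all flows found.

**Theorem 4.3.** *Algorithm 2 returns a set $F$ such that every flow $f$ has an $f'\in F$ with*
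$$|(\lambda^j)^\top C(f'-f)|\le\varepsilon\,\gamma_j(Cf)\qquad\text{for }j=1,\dots,t .$$
*It takes randomized time polynomial in its input length and $1/\varepsilon$.*

**Proof.** *Correctness:* Consider the iteration with $\beta=\beta(Cf)$. All terms in (2) are nonnegative, so $f$ satisfies the new bounds. These bounds also ensure (1). Node potentials cancel in the difference of two flows. Hence Theorem 4.2 gives a flow $f'\in F$ with
$$|(\lambda^j/\beta_j)^\top C(f'-f)|\le4\delta\le\frac{\varepsilon}{2d}\qquad\text{for }j\in J .$$

For an arbitrary $j$, write $\lambda^j/\beta_j=\sum_{i\in J}\alpha_i\lambda^i/\beta_i$. Exchanging the $i$-th basis vector for $\lambda^j/\beta_j$ multiplies the volume by $|\alpha_i|$, so $|\alpha_i|\le1$. Since $|J|\le d$,
$$|(\lambda^j)^\top C(f'-f)|\le\varepsilon\beta_j/2\qquad\text{for all }j .$$
If $\gamma_j(Cf)\ge1$, then $\beta_j\le2\gamma_j(Cf)$ and the claim follows. Otherwise $\beta_j=\frac12$. The left side is then a nonnegative integer smaller than $1$, so it is zero.

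*Run-time:* The list $\mathcal B$ has polynomial length. Step 1 compares at most $t^d$ Gram determinants, and Step 3 is covered by Theorem 4.2. ∎

Two choices of the weights give the main results.

**Theorem 4.4.** *Let $y^I_k=\min_{y\in\mathcal Y}y_k$. In randomized time $\operatorname{poly}(L,1/\varepsilon)$, one can determine a set $F$ such that every flow $f$ has an $f'\in F$ with*
$$|c^k f'-c^kf|\le\varepsilon\,(c^kf-y^I_k)\qquad\text{for }k=1,\dots,d .$$
*In particular, $Cf'\le(1+\varepsilon)\,Cf$ if all outcomes are nonnegative.*

**Proof.** Apply Theorem 4.3 to the unit vectors $e_1,\dots,e_d$. ∎

Taking the best member of $F$ also gives a fully polynomial randomized approximation scheme for the min-max regret problem $\min_{f\in\mathcal X}\max_k(c^kf-y^I_k)$.

**Theorem 4.5.** *An $\varepsilon$-representation of a MOIMCF problem can be determined in randomized time $\operatorname{poly}(L,N,1/\varepsilon)$.*

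**Proof.** By total unimodularity, $\mathcal P$ is also the upper image of the continuous problem. For fixed $d$, its vertices and facets can be computed in time $\operatorname{poly}(L,N)$ [7]. Apply Theorem 4.3 to integer inner normals $\lambda^1,\dots,\lambda^t$ of the facets. Let $f'$ be the flow obtained for $y=Cf$.

Any $\lambda\ge0$ attains its minimum over $\mathcal P$ at a vertex $v$. Therefore $\lambda=\sum_j\alpha_j\lambda^j$ with $\alpha_j\ge0$, where only facets through $v$ occur. For these facets, $\gamma_j(y)=(\lambda^j)^\top(y-v)$. Thus
$$|\lambda^\top(Cf'-y)|\le\varepsilon\sum_j\alpha_j\gamma_j(y)=\varepsilon\,\lambda^\top(y-v)=\varepsilon\,\gamma_\lambda(y).\qquad∎$$

### 4.3 Other Integer Programs

In this subsection, $M$ is an arbitrary integer matrix. Its *circuits* are the nonzero kernel vectors of minimal support with coprime integer entries. Let $\kappa$ be a given integer bound on the absolute values of these entries. By the *small exact problem* we mean the task of Lemma 3.2, for $M$ and arbitrary bounds of width at most $U$.

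**Theorem 4.6.** *Let $C\ge0$ and $l\ge0$. Given an oracle for the small exact problem, one can determine in time $\operatorname{poly}(L,\kappa,1/\varepsilon)$ a set $F\subseteq\mathcal X$ such that every $f\in\mathcal X$ has an $f'\in F$ with $Cf'\le(1+\varepsilon)Cf$. All oracle calls have $U\le\operatorname{poly}(m,\kappa,1/\varepsilon)$.*

**Proof.** Fact (F1) holds with circuits in place of cycle vectors, by Carathéodory's theorem in an orthant of $\ker M$. In the proof of Theorem 4.1, call $a$ narrow if $\rho_a\le m^2\kappa/\delta$. Steps 1 and 2 are unchanged. Step 3 gives $\sum_i\mu_i\le m^3\kappa/\delta$, and hence $\|z^w-x^w\|_\infty\le m^3\kappa^2/\delta$.

In Step 4, decompose $f-z^w=\sum_i\mu_ig_i$ and put $f'=f-\sum_i\lfloor\mu_i\rfloor g_i\in\mathcal X$. This vector agrees with $z^w$ on the narrow variables and differs from it by at most $m\kappa$ on the others. So again $\|G(f'-z^w)\|_\infty\le\delta$. Theorems 4.1 and 4.2 follow with $R=m^3\kappa^2/\delta+m\kappa$.

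Choose $p$ with $2^p\ge\Omega$. For each $\beta\in\{\frac12,1,\dots,2^p\}^d$, impose $x_a\le\lfloor\beta_k/c^k_a\rfloor$ whenever $c_a^k>0$. The rows $c^k/\beta_k$ then satisfy (1). If the relaxation is feasible, run Algorithm 1 with $4\delta\le\varepsilon/2$. For the smallest $\beta\ge Cf$, the last step of the correctness proof of Theorem 4.3 gives $|c^k(f'-f)|\le\varepsilon\,c^kf$. ∎

For example, the incidence matrix of an undirected graph has $\kappa\le2$, and Tutte's construction [26] reduces its small exact problem to Theorem 3.1. So multi-objective capacitated perfect $b$-matching also has a fully polynomial randomized approximation scheme.

## 5 Finding all Nondominated Vectors for Small Costs

We return to networks and allow running times polynomial in $\Delta$. The set $\mathcal Y_N$ can still be exponentially large. Two parallel arcs with costs $(1,0)$ and $(0,1)$ that carry $2^q$ units in total already give $2^q+1$ nondominated vectors.

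Put $H=n\Delta$, so that $\|Cg\|_\infty\le H$ for every cycle vector $g$. Let $R_0=m\,(d+1)!\,H^d$.

**Lemma 5.1.** *Let $x\in\mathbb R^m$ and $f\in\mathbb Z^m$ satisfy $Mx=Mf$ and $Cx=Cf$. Then there is an $f'\in\mathbb Z^m$, componentwise between $x$ and $f$, with $Mf'=Mf$, $Cf'=Cf$ and $\|f'-x\|_\infty\le R_0$.*

**Proof.** Decompose $f-x=\sum_i\mu_ig_i$ by (F1). The vector $\mu$ lies in the cone $\{\nu\ge0:\sum_i\nu_iCg_i=0\}$. An extreme ray of this cone has at most $d+1$ nonzero entries. By Cramer's rule, it has an integer generator with entries at most $d!\,H^d$.

Write $\mu=\sum_j\alpha_j\nu^j$ with at most $m$ such generators and $\alpha_j\ge0$. Put $\nu=\sum_j\lfloor\alpha_j\rfloor\nu^j$ and $f'=f-\sum_i\nu_ig_i$. Then $\nu$ lies in the cone, $0\le\nu\le\mu$ and $\|\mu-\nu\|_1\le R_0$. This gives all claims. ∎

**Lemma 5.2** (cf. [18]). *Given $y\in\mathbb Z^d$, one can decide whether $y\in\mathcal Y$, and find a flow with image $y$ if so, in randomized time $\operatorname{poly}(L,\Delta)$.*

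**Proof.** Find $x\in\bar{\mathcal X}$ with $Cx=y$ by linear programming, and reject if there is none. By Lemma 5.1, it suffices to search the flows within distance $R_0$ of $x$. Lemma 3.2 does this. ∎

A *piece* is the intersection of a rational polytope in $\mathbb R^d$ with a coset $z+\mathcal L$, where $z\in\mathbb Z^d$ and $\mathcal L\subseteq\mathbb Z^d$ is a lattice of any rank. Strict inequalities may be allowed, since they can be tightened on integer points. A nonempty intersection of pieces is a piece, computable by means of the Hermite normal form. As $d$ is fixed, one can optimize a linear function over a piece [19] and count its points [5] in polynomial time.

**Lemma 5.3.** *The integer points of a box $B\subseteq\mathbb R^d$ can be partitioned into $\operatorname{poly}(n,m,\Delta)$ pieces, each contained in $\mathcal Y$ or disjoint from it. This takes deterministic time polynomial in $L$, $\Delta$ and the encoding length of $B$.*

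**Proof.** *Step 1: Vertices* (cf. [22]). Consider the cells of the functions $\lambda\mapsto\lambda^\top h$ with $h\in\mathbb Z^d$ and $\|h\|_\infty\le H$. Within one cell, the sign of $\lambda^\top Cg$ is constant for every cycle vector $g$. By the negative cycle criterion, the set of optimal flows for $\lambda^\top C$ is therefore constant on the cell.

Compute one optimal flow per cell, obtaining $f^1,\dots,f^s$. Each vertex of $\operatorname{conv}(\mathcal Y)$ uniquely minimizes some $\lambda$, so it occurs among the points $Cf^i$.

*Step 2: Cells.* The simplices $\sigma$ spanned by affinely independent subsets of these points cover $\operatorname{conv}(\mathcal Y)$. For each $\sigma$, choose an affine map $x_\sigma\colon\mathbb R^d\to\mathbb R^m$ that sends each of its vertices $Cf^i$ to $f^i$. For $y\in\sigma$, we then have $x_\sigma(y)\in\bar{\mathcal X}$ and $Cx_\sigma(y)=y$.

Apply (F3) to the affine functions in linear descriptions of all simplices, together with all functions
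$$x_\sigma(y)_a-(l_a+R_0)\qquad\text{and}\qquad x_\sigma(y)_a-(u_a-R_0).$$
Each cell is contained in or disjoint from each simplex. A cell outside all simplices misses $\mathcal Y$ and gives a single piece.

Now let $E$ be a cell inside a simplex $\sigma$, and write $x(y)=x_\sigma(y)$. Call an arc *free* if $l_a+R_0\le x(y)_a\le u_a-R_0$. This property does not depend on $y\in E$. Let $S\subseteq\mathbb R^d$ be the span of the vectors $Cg$, where $g$ ranges over the cycle vectors on free arcs. From the fundamental cycles of the free subgraph, select $g_1,\dots,g_r$ whose images form a basis of $S$. Let $\mathcal L$ be the lattice generated by these images.

*Step 3: Membership is periodic on $E$.* Let $y,y'\in E$ with $y=Cf$ for a flow $f$, and let $y'-y=\sum_ik_iCg_i$ with integers $k_i$. The integer vector $\tilde f=f+\sum_ik_ig_i$ has balances $b$ and image $y'$. It respects the bounds on all arcs that are not free.

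Apply Lemma 5.1 to $x(y')$ and $\tilde f$. The resulting vector $f'$ lies between the two, so it also respects those bounds. It lies within $R_0$ of $x(y')$, so it respects the bounds on the free arcs as well. Hence $f'$ is a flow and $y'\in\mathcal Y$.

*Step 4: $E$ meets few cosets.* Find an integer point $y^0\in E\cap B$, and discard $E$ if there is none. Let $y\in E\cap\mathbb Z^d$. An arc that is not free stays within $R_0$ of the same bound throughout $E$. So $|x(y)_a-x(y^0)_a|\le R_0$ on all such arcs.

Decompose $x(y)-x(y^0)$ by (F1). The cycles that use such an arc have total multiplicity at most $mR_0$, and the other cycles map into $S$. Thus $y-y^0$ lies within $\ell_\infty$-distance $mR_0H$ of $S$. Every point of $S$ lies within distance $dH$ of $\mathcal L$. Therefore
$$y\in y^0+v+\mathcal L\qquad\text{for some }v\in\mathbb Z^d\text{ with }\|v\|_\infty\le(mR_0+d)H .$$
The distinct cosets of this form, intersected with $E\cap B$, are the pieces for $E$. By Step 3, each lies inside or outside $\mathcal Y$.

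For fixed $d$, the numbers of flows $f^i$, simplices, cells and cosets are polynomial in $n$, $m$ and $\Delta$. ∎

Let $\mathcal Y^+$ be the outcome set after adding $d$ loops to the network, where the $k$-th loop has cost $e_k$ and bounds $0$ and $2\Omega$. An integer vector with entries at most $\Omega$ lies in $\mathcal Y^+$ if and only if it is componentwise at least some element of $\mathcal Y$. Hence, for integer $y\in[-\Omega,\Omega]^d$,
$$y\in\mathcal Y_N\iff y\in\mathcal Y^+\ \text{ and }\ y-e_k\notin\mathcal Y^+\text{ for }k=1,\dots,d. \tag{3}$$

> **Algorithm 3: DescribeNondominatedSet**
>
> **Data:** $(D,l,u,b,C)$
>
> **Result:** a partition of $\mathcal Y_N$ into pieces
>
> 1. Apply Lemma 5.3 to $\mathcal Y^+$ and the box $[-\Omega-1,\Omega]^d$.
> 2. Within $[-\Omega,\Omega]^d$, form the common refinement of this partition, its translates by $e_1,\dots,e_d$, and the cells defined by the facets of $\mathcal P$.
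> 3. Choose one point in each nonempty piece and test (3) by Lemma 5.2.
> 4. Return the pieces whose point passes the test.

**Theorem 5.4.** *In randomized time $\operatorname{poly}(L,\Delta)$, Algorithm 3 partitions $\mathcal Y_N$ into $\operatorname{poly}(n,m,\Delta)$ pieces. Each class in Definition 2.1 is a union of some of them. Consequently, for $\mathcal Y_N$ and for each of these classes, one can*

1. *count its vectors and optimize a linear function over them in time $\operatorname{poly}(L,\Delta)$,*
2. *list its vectors in lexicographic order with delay and space $\operatorname{poly}(L,\Delta)$,*
3. *list all corresponding flows by a randomized algorithm with delay and space $\operatorname{poly}(L,\Delta)$.*

**Proof.** *Correctness:* Each of the $d+1$ conditions in (3) is constant on every refined piece. So is the set of tight facets of $\mathcal P$. Their inner normals are nonnegative and generate the cone of all $\lambda\ge0$ with gap zero. A nondominated vector is therefore weakly supported exactly if some facet is tight. It is supported exactly if the sum of the tight normals is positive, and extreme exactly if they have rank $d$.

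*Run-time:* Step 1 of the proof of Lemma 5.3 gives polynomially many points that include all vertices of $\mathcal P$. In fixed dimension, the facets follow in polynomial time. The algorithm refines $d+2$ partitions of polynomial size and makes $d+1$ tests per piece.

*Consequences:* The first statement follows by treating each piece separately. For the second, let $y$ be the last output. For each relevant piece and each $k$, compute the lexicographically smallest point $y'$ with $y'_i=y_i$ for $i<k$ and $y'_k\ge y_k+1$. The smallest of these points is the next output.

For the third, fix a listed vector $y$. Repeatedly halve the capacity interval of an arc of positive width. Explore, depth first, only those halves in which Lemma 5.2 finds a flow with image $y$. The search tree has depth at most $\sum_a\lceil\log_2(\rho_a+1)\rceil$, and its leaves are exactly the flows with image $y$. ∎

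Supported vectors have been observed to represent the nondominated set well [25], although they are usually outnumbered by the unsupported ones. Lemma 5.1 bounds both effects independently of the capacities.

**Theorem 5.5.** *Let $R_1=(m+d)(d+1)!\,H^d+m\Delta$. Every nondominated vector lies within $\ell_\infty$-distance $R_1$ of a supported vector. In particular, $|\mathcal Y_N|\le(2R_1+1)^d\,|\mathcal Y_S|$.*

**Proof.** Let $y=Cf\in\mathcal Y_N$. Let $x\in\bar{\mathcal X}$ minimize the sum of the objectives subject to $Cx\le y$. Then $x$ is efficient for the continuous problem, so it minimizes a weighted sum with positive weights [15].

In the network with the $d$ additional loops, apply Lemma 5.1 to $(x,\,y-Cx)$ and $(f,0)$. This gives a flow $f'$ and loop values $s\ge0$ with $Cf'+s=y$. Since $y$ is nondominated, $s=0$. Hence $\|y-Cx\|_\infty\le(m+d)(d+1)!\,H^d$.

Rounding $x$ by (F2) preserves all tight bounds and therefore gives a supported flow. It changes each objective by at most $m\Delta$. ∎

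## 6 Conclusion

For a fixed number of objectives, large capacities do not obstruct the computation of unsupported vectors. With arbitrary costs, the entire nondominated set has a fully polynomial randomized approximation scheme. In output-polynomial time, the error can be made an $\varepsilon$-fraction of every weighted-sum gap. With small costs, the set has an exact description of polynomial size. The hardness results of [6, 16] thus depend on large cost coefficients.

The results have two limitations. The degrees of the polynomials grow with $d$ and have not been optimized. Moreover, the flows returned in Section 4 approximate the efficient flows but need not be efficient themselves. Future research could ask whether the same guarantee can be achieved with efficient flows only, and whether regularized weighted sums are useful starting points in practical two-phase methods.
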